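\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
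\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent{\bf Proof.}}
{\begin{flushright}$\blacksquare$\end{flushright}}

\title{The Secrecy Capacity of the MIMO Wiretap Channel
with a Jamming Eavesdropper and a Zero-Rate Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian MIMO wiretap channel, with fixed and known channel
matrices, when the eavesdropper also transmits. She may jam the legitimate
receiver with any signal of bounded power, chosen from her knowledge of the
code and from what she overhears. Assuming that the legitimate users share a
key of vanishing rate, we compute the secrecy capacity for all numbers of
antennas and all powers, whether the jamming is noncausal, causal or delayed.
The key length may grow arbitrarily slowly. No key is needed if the capacity
exceeds two bits per transmit antenna, or if the jamming is causal and cannot
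reach all the signal dimensions of the receiver. At zero jamming power, we
recover the formula of Oggier and Hassibi.
\end{abstract}

\section{Introduction}

An adversary who can listen to a wireless link can usually transmit on it as
well. The two abilities reinforce each other, since what she hears tells her
how to jam: she can, for example, send back a copy of the signal with the
opposite phase. The wire-tap channel of Wyner \cite{Wyner} models only the
first ability. For multiple antennas, its secrecy capacity was found by Oggier
and Hassibi \cite{OH}, and independently in \cite{KW,LS}. In this paper, we
extend that theorem to an adversary who has both.

\subsection{Confidentiality against an active eavesdropper}

A transmitter (Alice) sends a block $\bX=(X_1,\ldots,X_N)$. The eavesdropper
(Eve) receives a block $\bZ$ and sends a jamming block $\bJ$, and the
legitimate receiver (Bob) gets a block $\bY$. Blocks are matrices with $N$
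columns, $\|\cdot\|$ is the Frobenius norm, and logarithms are natural.

A {\em code} of length $N$ has a message set $\Wc$ and $\kappa$ keys. The key
$k$ is uniform on $\{1,\ldots,\kappa\}$, independent of the message, and known
to Alice and Bob only. Thus $\kappa=1$ means that they share no secret. A
randomized encoder maps the message $w$ and the key to a block with
$\|\bX\|^2\leq NP$. A decoder maps $(\bY,k)$ to an estimate $\hat{w}$.

\begin{definition}
An {\em attack} is a measurable map from $\bZ$ and Eve's private randomness to
a block $\bJ$ with $\|\bJ\|^2\leq NP_J$. It may depend on the code. All attacks
are allowed in the {\em noncausal} class. An attack is {\em causal} if $J_t$
depends on $\bZ$ only through $Z_1,\ldots,Z_t$, and {\em delayed} if $J_t$
depends on $\bZ$ only through $Z_1,\ldots,Z_{t-1}$.
\end{definition}

For a given class, the probability of error and the leakage of a code are
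\[
P_e=\max_{w\in\Wc}\ \sup_{\rm attacks}\Pr(\hat{w}\neq w\mid w\mbox{ is sent}),
\qquad
\ell=\sup_{P_W} I(W;\bZ,k).
\]
The attack may thus be tailored to the message. Secrecy has to hold for every
distribution of the message $W$, even if the key is disclosed afterwards.

\begin{definition}
A rate $R$ is {\em achievable} against a class of attacks if there is a
sequence of codes such that, as $N\to\infty$,
\[
\liminf\frac{\log|\Wc|}{N}\geq R,\qquad \frac{\log\kappa}{N}\to0,\qquad
P_e\to0,\qquad \ell\to0.
\]
The {\em secrecy capacity} $C_S$ is the supremum of the achievable rates.
\end{definition}

A key of vanishing rate is too short to encrypt the message. Its role is to
stop Eve from impersonating Alice.

\subsection{Previous work}

For a passive eavesdropper, the secrecy capacity of the MIMO channel is the
largest difference of two log-determinants over the input covariance
\cite{OH,KW,LS}. The converse in \cite{OH,KW} optimizes the correlation between
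the two noises, while Liu and Shamai \cite{LS} enhance Bob's channel. Under a
covariance constraint, Bustin et al.\ \cite{BLPS} expressed the capacity
through generalized eigenvalues. Liu et al.\ \cite{LLPS} showed that it is also
attained with artificial noise, a technique of Goel and Negi \cite{GN}. Later
work treats uncertain channels \cite{SL} and finite blocklengths \cite{YSP},
with the eavesdropper still passive.

Jamming has mostly been studied without secrecy. Hughes and Narayan \cite{HN}
found the random coding capacity of the vector Gaussian channel with a jammer
who does not listen. Csisz\'ar and Narayan \cite{CN} treated the scalar channel
without shared randomness. Jamming correlated with the input was analyzed as a
mutual information game in \cite{Medard,KBS,SU}. Sarwate \cite{Sarwate} gave a
coding theorem for a scalar jammer with a noisy view of the input, using
unlimited shared randomness.

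Wiretap channels with a jammer who does not listen were studied over finite
alphabets in \cite{MBL,GCP}. Mukherjee and Swindlehurst \cite{MS} considered a
full-duplex MIMO eavesdropper who jams with Gaussian noise. The works closest
to ours concern {\em myopic} adversaries, who use a noisy view of the codeword
in an arbitrary way. Dey, Jaggi and Langberg \cite{DJL} obtained reliability
and secrecy over finite alphabets. They exploit the fact that many codewords
remain consistent with the adversary's view, and we use the same idea. Zhang,
Vatedka, Jaggi and Sarwate \cite{ZVJS} treated the single antenna Gaussian case
with a noiseless receiver. They found its capacity with no key, a logarithmic
key or a linear key, depending on the regime, and gave bounds on its secrecy
capacity.

To our knowledge, the secrecy capacity against such an adversary was not known
for multiple antennas. The new difficulty is that the channel is not degraded,
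and that the directions in which Bob is stronger than Eve {\em depend on the
attack}. Alice has to choose these directions before Eve acts. We show that one
choice, together with one linear receiver, works against all attacks. We also
show that the direct analogue of the passive formula can be strictly smaller
than the capacity.

\subsection{The MIMO wiretap channel with a jamming eavesdropper}

Alice has $n$ antennas and Bob has $n_M$. Eve has $n_E$ receive antennas and
$n_J$ transmit antennas. Each use of the channel is described by
\begin{eqnarray*}
Y&=&H_MX+H_JJ+V_M,\\
Z&=&H_EX+V_E.
\end{eqnarray*}
Eve's own signal does not appear in $Z$, since she can subtract it. We assume
the following.
\begin{itemize}
\item $H_M$, $H_E$ and $H_J$ are fixed complex matrices of any rank, known to
everyone. The powers satisfy $P>0$ and $P_J\geq0$.
\item $V_M$ and $V_E$ are Gaussian with identity covariance. They are
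independent of each other, over time, and of the message, the key and all
private randomness. All Gaussian vectors are circularly symmetric complex.
\end{itemize}

Let $\Kc=\{K_X\succeq\zero:\Tr(K_X)\leq P\}$ and $G_E=H_E^*H_E$. For
$n\times n$ matrices $G,K_X\succeq\zero$, the eigenvalues $\mu_1,\ldots,\mu_n$
of $(\id+K_XG_E)^{-1}(\id+K_XG)$ are positive. Set
\begin{eqnarray*}
f(G,K_X)&=&\sum_i\log\mu_i\ =\ \log\det(\id+GK_X)-\log\det(\id+G_EK_X),\\
f^+(G,K_X)&=&\sum_i\max(0,\log\mu_i).
\end{eqnarray*}

In a {\em linear attack}, Eve sends $J=\Theta Z+V_J$, where $V_J$ is an
independent Gaussian vector of covariance $Q\succeq\zero$. For an input of
covariance $K_X$, this meets her power constraint on average if
\begin{equation}\label{eq:adm}
\Tr(\Theta K_Z\Theta^*+Q)\leq P_J,\qquad K_Z=\id+H_EK_XH_E^*.
\end{equation}
Bob then sees a Gaussian channel. After whitening its noise, its Gram matrix is
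\[
G_{\Theta,Q}=(H_M+H_J\Theta H_E)^*
\bigl(\id+H_J(\Theta\Theta^*+Q)H_J^*\bigr)^{-1}(H_M+H_J\Theta H_E).
\]

\begin{theor}\label{th:main}
With a key of vanishing rate, the secrecy capacity against noncausal attacks,
and also against causal attacks, is
\begin{equation}\label{eq:main}
C_S=\max_{K_X\in\Kc}\ \min_{\Theta,Q}\ f^+(G_{\Theta,Q},K_X),
\end{equation}
where the minimum is over all $\Theta$ and $Q\succeq\zero$ satisfying
(\ref{eq:adm}).
\end{theor}

\begin{theor}\label{th:delay}
With a key of vanishing rate, the secrecy capacity against delayed attacks is
\[
C_S=\max_{K_X\in\Kc}\ \min_Q f(G_{\zero,Q},K_X)
=\min_Q\ \max_{K_X\in\Kc}f(G_{\zero,Q},K_X),
\]
where $Q\succeq\zero$ and $\Tr(Q)\leq P_J$.
\end{theor}

For $P_J=0$ the three classes coincide, and both theorems give the formula
$\max_{K_X}f(H_M^*H_M,K_X)$ of \cite{OH}. For $P_J>0$, one cannot in general
replace $f^+$ by $f$ in (\ref{eq:main}); see Proposition \ref{prop:example}.
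The next theorem says how much key is needed.

\begin{theor}\label{th:key}
Fix one of the three classes of attacks.
\begin{enumerate}
\item For every $0<R<C_S$ there are constants $m$ and $c>0$ such that, for all
large $N$ and all $1\leq\kappa\leq N$, some code with $\kappa$ keys has
\[
|\Wc|\geq e^{NR},\qquad P_e\leq m/\kappa+e^{-cN},\qquad \ell\leq e^{-cN}.
\]
\item Every $R<C_S$ is achievable with no key if $C_S>n\log4$. The same is true
if the attacks are causal or delayed and the range of $H_M$ is not contained in
the range of $H_J$.
\item If $H_M=H_JB$ for a matrix $B$ with $\|B\|_{\rm op}^2P\leq P_J$, then
every code with at least two messages has $P_e\geq1/(4\kappa)$.
\end{enumerate}
\end{theor}

Section \ref{sec:achiev} constructs the codes. Section \ref{sec:conv} proves
the converse and completes the proofs of the three theorems.

\section{On the Achievability}\label{sec:achiev}

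We first describe linear attacks by a set that does not depend on $K_X$. Let
$\tilde{Z}=K_Z^{-1/2}Z$, and replace $(\Theta,Q)$ by $a=(A,K_J)$, where
\[
A=\E[J\tilde{Z}^*]=\Theta K_Z^{1/2},\qquad K_J=\E[JJ^*]=AA^*+Q.
\]
The linear attacks satisfying (\ref{eq:adm}) then form the compact convex set
\[
\Ac_0=\left\{(A,K_J):
\begin{pmatrix}\id&A^*\\A&K_J\end{pmatrix}\succeq\zero,\
\Tr(K_J)\leq P_J\right\}.
\]
Let $\Ac_1$ be its subset where $A=\zero$. From now on, $\Ac$ means $\Ac_0$ for
the noncausal and causal classes, and $\Ac_1$ for the delayed class. Writing
$G_a$ for $G_{\Theta,Q}$, we set
\begin{equation}\label{eq:C}
\Phi(K_X)=\min_{a\in\Ac}f^+(G_a,K_X),\qquad C=\max_{K_X\in\Kc}\Phi(K_X).
\end{equation}
The set $\Ac$ depends on $P_J$ only through a rescaling of $A$ and $K_J$. Hence
$\Phi$ is continuous in $(K_X,P_J)$, and $C$ is continuous in $(P,P_J)$. In this
section, we prove that every rate below $C$ is achievable.

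\subsection{One receiver for all attacks}

We write $\E_a$ for the expectation under the linear attack $a$.

\begin{prop}\label{prop:test}
Let $X$ be Gaussian with covariance $K_X\succ\zero$, and let $\epsilon>0$.
There exist an $n\times1$ vector $U$, with $(U,X)$ jointly Gaussian and
independent of $(V_M,V_E,V_J)$, and matrices $F$ and $\Omega\succ\zero$, such
that
\begin{eqnarray}
\Cov(U|Z)&=&\id,\label{eq:t1}\\
\E_a\|\Omega^{1/2}(U-FY)\|^2&\leq&n\quad\mbox{for all }a\in\Ac,\label{eq:t2}\\
\log\det\Omega&\geq&\Phi(K_X)-n\epsilon.\label{eq:t3}
\end{eqnarray}
\end{prop}
\begin{proof}
Set $\tilde{X}=(K_X^{-1}+G_E)^{1/2}X$, so that $\Cov(\tilde{X}|Z)=\id$. Under
the attack $a$, write $\E_a[\tilde{X}|Y]=F_aY$. The error covariance of this
estimate is
\[
\Sigma(a)=(K_X^{-1}+G_E)^{1/2}(K_X^{-1}+G_a)^{-1}(K_X^{-1}+G_E)^{1/2}.
\]
Its eigenvalues are the inverses of the $\mu_i$ that define $f^+(G_a,K_X)$. The
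joint covariance of $(\tilde{X},Y)$ is affine in $a$, and
$\E_a[YY^*]\succeq\id$. Therefore $F_a$ and $\Sigma(a)$ are smooth in $a$.

Choose a continuous function $\theta:(0,\infty)\to[0,1]$ equal to $1$ on
$(0,1]$ and to $0$ on $[e^\epsilon,\infty)$. Let
$\omega(x)=1-\theta(x)+\theta(x)x$, and let $\chi$ be an antiderivative of
$\theta/\omega$. Let $a_0$ maximize $\Tr\chi(\Sigma(a))$ over $\Ac$, and define
the commuting matrices
\[
\Sigma_0=\Sigma(a_0),\qquad T=\theta(\Sigma_0),\qquad
\Omega=\omega(\Sigma_0)^{-1}.
\]

Now keep the filter $F_{a_0}$ fixed while the attack varies. Its error matrix
\[
\Sigma'(a)=\E_a\bigl[(\tilde{X}-F_{a_0}Y)(\tilde{X}-F_{a_0}Y)^*\bigr]
\]
is affine in $a$, and
\[
\Sigma'(a)-\Sigma(a)=(F_a-F_{a_0})\E_a[YY^*](F_a-F_{a_0})^*=O(\|a-a_0\|^2).
\]
The derivative of $\Sigma$ at $a_0$ in the direction $a-a_0$ is thus
$\Sigma'(a)-\Sigma_0$. The gradient of $\Tr\chi$ at $\Sigma_0$ is
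$\chi'(\Sigma_0)=T\Omega$. Since $\Ac$ is convex, the optimality of $a_0$ gives
\begin{equation}\label{eq:first}
\Tr\bigl(T\Omega(\Sigma'(a)-\Sigma_0)\bigr)\leq0\quad\mbox{for all }a\in\Ac.
\end{equation}

Let $V_U$ be an independent Gaussian vector with identity covariance, and set
\[
U=T^{1/2}\tilde{X}+(\id-T)^{1/2}V_U,\qquad F=T^{1/2}F_{a_0}.
\]
Then $\Cov(U|Z)=T+(\id-T)$, which is (\ref{eq:t1}). Under the attack $a$, the
covariance of $U-FY$ is
\[
T^{1/2}\Sigma'(a)T^{1/2}+\id-T
=\Omega^{-1}+T^{1/2}(\Sigma'(a)-\Sigma_0)T^{1/2}.
\]
Multiplying by $\Omega$, taking the trace and using (\ref{eq:first}), we get
(\ref{eq:t2}). Finally, $\omega(x)=x$ for $x\leq1$ and
$\omega(x)\leq e^\epsilon$ for $x>1$. Hence
$\log\det\Omega\geq f^+(G_{a_0},K_X)-n\epsilon$, which implies (\ref{eq:t3}).
\end{proof}

We next pass from linear attacks to arbitrary ones. By Gaussian regression,
\[
\Omega^{1/2}\bigl(U-F(H_MX+V_M)\bigr)=B_1\tilde{Z}+\Xi,
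\]
where $\Xi$ is Gaussian and independent of $(Z,V_J)$. With
$B_2=-\Omega^{1/2}FH_J$, we have
\begin{equation}\label{eq:reg}
\Omega^{1/2}(U-FY)=B_1\tilde{Z}+B_2J+\Xi.
\end{equation}
For blocks $\bz$ and $\bj$, let $\tilde{\bz}=K_Z^{-1/2}\bz$ and
\[
D(\bz,\bj)=\frac1N\|B_1\tilde{\bz}+B_2\bj\|^2+\E\|\Xi\|^2.
\]
Let $q$ be the density of $N$ independent copies of $Z$. We call a quantity
{\em exponentially small} if it is at most $e^{-cN}$ for $N\geq N_0$, where
$c>0$ and $N_0$ do not depend on the attack, the message, the keys or the
blocks involved.

\begin{lemma}\label{lem:tame}
Let $\eta>0$, let $\bZ$ have density $q$, and let $\bJ$ be produced by an attack
in the class considered. Then $\Pr(D(\bZ,\bJ)>n+\eta)$ is exponentially small.
\end{lemma}
\begin{proof}
The number $D(\bZ,\bJ)$ is an affine function of the positive semidefinite
matrix
\[
\begin{pmatrix}\hat{K}&\hat{A}^*\\\hat{A}&\hat{K}_J\end{pmatrix}
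=\frac1N\begin{pmatrix}\tilde{\bZ}\\\bJ\end{pmatrix}
\begin{pmatrix}\tilde{\bZ}\\\bJ\end{pmatrix}^*,
\qquad \Tr(\hat{K}_J)\leq P_J.
\]
By (\ref{eq:t2}) and (\ref{eq:reg}), this function is at most $n$ when
$\hat{K}=\id$ and, for the delayed class, $\hat{A}=\zero$. By compactness,
there is $\delta>0$ such that it is at most $n+\eta$ when
$\|\hat{K}-\id\|\leq\delta$ and, for the delayed class,
$\|\hat{A}\|\leq\delta$.

The first condition fails with exponentially small probability by the Chernoff
bound. For a delayed attack, $\tilde{Z}_t$ is a standard Gaussian vector
independent of $J_t$ and of the past. Conditioning successively, we get for
every entry $\hat{A}_{il}$ and every complex $s$
\[
\E\exp\Bigl(2N\re(s\hat{A}_{il})-|s|^2\sum_t|J_{t,i}|^2\Bigr)=1.
\]
Thus $\E\exp(2N\re(s\hat{A}_{il}))\leq e^{N|s|^2P_J}$. Taking small real and
imaginary values of $s$ shows that the second condition also fails with
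exponentially small probability.
\end{proof}

\subsection{The code}

Bob will use a distance test, in the spirit of nearest neighbor decoding
\cite{Lapidoth}. There are too many attacks for a union bound. However, once
Eve's observation is fixed, her choice is a single point of a ball, which has a
net of exponential size. We show that for most observations, no point of the
net can harm more than a constant number of keys. The use of a few independent
codebooks goes back to Ahlswede \cite{Ahlswede}.

\begin{prop}\label{prop:code}
Let $0<R<C$. There are constants $m$ and $c>0$ such that, for all large $N$ and
all $1\leq\kappa\leq N$, some code with $\kappa$ keys has $|\Wc|\geq e^{NR}$,
$P_e\leq m/\kappa+e^{-cN}$ and $\ell\leq e^{-cN}$.
\end{prop}
\begin{proof}
By continuity, there is $K_X\succ\zero$ with $\Tr(K_X)<P$ and $\Phi(K_X)>R$.
Apply Proposition \ref{prop:test} with $\epsilon$ so small that
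$\rho:=\log\det\Omega>R$, and fix $\eta>0$ with $R+10\eta\leq\rho$. Let $K_U$
be the covariance of $U$. By (\ref{eq:t1}),
\[
b:=I(U;Z)=\log\det K_U.
\]
Let $p(\bz|\bu)$ be the $N$-fold product of the conditional density of $Z$
given $U$.

\medskip\noindent{\bf 1. Encoding and decoding.}
Set $|\Wc|=\lceil e^{NR}\rceil$ and $L=\lceil e^{N(b+3\eta)}\rceil$. For every
key $k$, message $w$ and index $l\leq L$, draw independently a codeword
$\bU_{kwl}$ whose columns are independent copies of $U$. Alice picks $l$
uniformly and generates $\bX$ from $\bU_{kwl}$, column by column, using the
conditional law of $X$ given $U$. We ignore her power constraint until step 6.

Call $\bu$ {\em long} if $\|K_U^{-1/2}\bu\|^2\geq N(n-\eta)$, and set
\[
d(\bu,\by)=\frac1N\|\Omega^{1/2}(\bu-F\by)\|^2.
\]
Bob outputs $w$ if it is the only message having a long codeword $\bU_{kwl}$
with $d(\bU_{kwl},\bY)\leq n+4\eta$. For any fixed $\by$, a random codeword
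$\bU'$ satisfies
\begin{eqnarray}
\Pr\bigl(\bU'\mbox{ long},\ d(\bU',\by)\leq n+5\eta\bigr)
&\leq&\int\frac{e^{-N(n-\eta)}}{\pi^{nN}e^{Nb}}\,
e^{N(n+5\eta)-Nd(\bu,\by)}\,d\bu\nonumber\\
&=&e^{-N(\rho+b-6\eta)}.\label{eq:pack}
\end{eqnarray}

\medskip\noindent{\bf 2. What Eve observes.}
Call a transmission {\em exceptional} if the chosen codeword $\bU$ is not long,
or $\|\bX\|^2>NP$, or $p(\bZ|\bU)>e^{N(b+\eta)}q(\bZ)$. Averaged over the
codebook, each of these events is a large deviation of a sum of independent,
identically distributed quadratic forms in Gaussian vectors. Its probability is
therefore exponentially small.

Given $(k,w)$, the block $\bZ$ has density
$p_{kw}=\frac1L\sum_lp(\cdot|\bU_{kwl})$. Apply Lemma \ref{lem:cover} (see
Appendix) with $\alpha=e^{N(b+\eta)}$ and $t=e^{-N\eta}$. Apply also
Hoeffding's inequality, with the same $t$, to the probability of an exceptional
transmission, which is an average over $l$. As $Lt^2\geq e^{N\eta}$, a union
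bound over $(k,w)$ shows that the codebook has the following property with
probability tending to one:
\begin{itemize}
\item[(P1)] For all $(k,w)$, both $\|p_{kw}-q\|_1$ and the probability of an
exceptional transmission are exponentially small.
\end{itemize}

\medskip\noindent{\bf 3. A fixed observation and a fixed jamming block.}
For a fixed $\bj$, set $\bY_{\bj}=H_M\bX+H_J\bj+\bV_M$. Let $\Fc_{\bj}$ be the
event that the chosen codeword has $d(\bU,\bY_{\bj})>n+3\eta$, or that some
long codeword $\bU'$ with the same key and another message has
$d(\bU',\bY_{\bj})\leq n+5\eta$. Define
\[
\varphi_{kw}(\bz,\bj)=\frac1L\sum_l\frac{p(\bz|\bU_{kwl})}{q(\bz)}\,
{\bf 1}\Bigl\{\frac{p(\bz|\bU_{kwl})}{q(\bz)}\leq e^{N(b+\eta)}\Bigr\}
\Pr(\Fc_{\bj}\mid k,w,l,\bZ=\bz).
\]
The last probability is computed for the given codebook, using the Gaussian
conditional law of $(\bX,\bV_M)$ given $(\bU,\bZ)$. Note that $\varphi_{kw}$
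depends only on the codewords of key $k$.

Suppose $D(\bz,\bj)\leq n+2\eta$. Let $\Pr_{\bz}$ be the law of $N$ independent
copies of $(U,X,V_M,Z)$ conditioned on $\bZ=\bz$, and set
\[
g(\bu')={\bf 1}\{\bu'\mbox{ long}\}\,
{\Pr}_{\bz}\bigl(d(\bU,\bY_{\bj})\leq n+3\eta,\
d(\bu',\bY_{\bj})\leq n+5\eta\bigr).
\]
Averaging over the codewords of $(k,w)$ alone and using Bayes' rule, we get
\begin{equation}\label{eq:cond}
\E[\varphi_{kw}\mid\mbox{other codewords}]
\leq{\Pr}_{\bz}\bigl(d(\bU,\bY_{\bj})>n+3\eta\bigr)+\Pi,
\end{equation}
where $\Pi=\sum_{w'\neq w}\sum_lg(\bU_{kw'l})$.

By (\ref{eq:reg}), under $\Pr_{\bz}$ the block $\Omega^{1/2}(\bU-F\bY_{\bj})$
is a constant plus $N$ independent columns distributed as $\Xi$. Its mean
squared norm is $ND(\bz,\bj)$. By Gaussian concentration of the norm, the first
term on the right of (\ref{eq:cond}) is exponentially small. By
(\ref{eq:pack}),
\[
\E\Pi\leq|\Wc|Le^{-N(\rho+b-6\eta)}\leq4e^{-N\eta}.
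\]
Hence $\E\varphi_{kw}(\bz,\bj)\leq e^{-2\gamma N}$ for a constant $\gamma>0$
and all large $N$.

Call $k$ {\em bad} for $(w,\bz,\bj)$ if
$\varphi_{kw}(\bz,\bj)>e^{-\gamma N}$. The keys are bad independently, each
with probability at most $e^{-\gamma N}$.

\medskip\noindent{\bf 4. Few keys are bad.}
Fix $\delta>0$ such that
$\|B_2\|_{\rm op}\,\delta\leq\sqrt{n+5\eta}-\sqrt{n+4\eta}$. The ball
$\|\bj\|^2\leq NP_J$ has a $\delta\sqrt{N}$-net $\Nc$ with
$|\Nc|\leq(1+2\sqrt{P_J}/\delta)^{2n_JN}$. Let $\Bc$ be the set of $\bz$ for
which there are $w\in\Wc$ and $\bj\in\Nc$ such that $D(\bz,\bj)\leq n+2\eta$
and more than $m$ keys are bad for $(w,\bz,\bj)$. By Fubini's theorem,
\begin{equation}\label{eq:B}
\E\,q(\Bc)\leq|\Wc|\,|\Nc|\,(\kappa e^{-\gamma N})^{m+1}.
\end{equation}
If the constant $m$ is large enough, this is at most $e^{-2N}$ for all large
$N$. With probability tending to one, we then have
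\begin{itemize}
\item[(P2)] $q(\Bc)\leq e^{-N}$.
\end{itemize}
Fix a codebook satisfying (P1) and (P2).

\medskip\noindent{\bf 5. Probability of error.}
Fix a message $w$ and an attack. By conditioning on Eve's randomness, we may
assume that the attack is a function $\bj(\bz)$. Let $\bj'(\bz)$ be the nearest
point of $\Nc$, with ties broken in a fixed order. Exchanging $\bj$ and $\bj'$
changes $\sqrt{D}$ and $\sqrt{d}$ by at most $\|B_2\|_{\rm op}\,\delta$. For
$1\leq i\leq4$, it therefore turns an upper bound $n+i\eta$ on $D$ or $d$ into
the bound $n+(i+1)\eta$. In particular, Bob is correct whenever the
transmission is not exceptional and $\Fc_{\bj'(\bZ)}$ does not occur. Let
\begin{eqnarray*}
\Gc&=&\{\bz\notin\Bc:D(\bz,\bj(\bz))\leq n+\eta\},\\
\Gc_k&=&\{\bz\in\Gc:k\mbox{ is bad for }(w,\bz,\bj'(\bz))\}.
\end{eqnarray*}
By Lemma \ref{lem:tame} and (P2), $q(\Gc^c)$ is exponentially small. Each
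$\bz\in\Gc$ has $D(\bz,\bj'(\bz))\leq n+2\eta$, so it lies in at most $m$ of
the sets $\Gc_k$. Thus $\sum_kq(\Gc_k)\leq m$.

Given $k$, the probability of an error in a transmission that is not
exceptional is at most
\[
p_{kw}(\Gc^c\cup\Gc_k)
+\int_{\Gc\setminus\Gc_k}q(\bz)\varphi_{kw}(\bz,\bj'(\bz))\,d\bz,
\]
and hence at most $q(\Gc_k)+q(\Gc^c)+\|p_{kw}-q\|_1+e^{-\gamma N}$. Averaging
over $k$ and using (P1), we get $m/\kappa$ plus an exponentially small term.

\medskip\noindent{\bf 6. Power and leakage.}
Let Alice send $\zero$ whenever $\|\bX\|^2>NP$. This affects only exceptional
transmissions, so the bound on the error still holds. By (P1), the law of $\bZ$
given $(k,w)$ is within an exponentially small total variation distance $\tau$
of $q$. For any $P_W$ and any $k$, the law of $(W,\bZ)$ is then within $2\tau$
of the product of its marginals.

Two distributions on $\Wc$ at distance $t$ have entropies differing by at most
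$t\log|\Wc|+h_2(t)$, where $h_2$ is the binary entropy. This follows from
Fano's inequality under an optimal coupling. We apply it to the prior and the
posterior of $W$, and use the concavity of $h_2$, to get
\[
I(W;\bZ,k)=I(W;\bZ|k)\leq2\tau\log|\Wc|+h_2(2\tau),
\]
which is exponentially small.
\end{proof}

\subsection{Removing the key}

\begin{prop}\label{prop:nokey}
Every rate $0<R<C$ is achievable with $\kappa=1$ in each of the following
cases:
\begin{enumerate}
\item $C>n\log4$;
\item the attacks are causal or delayed, and the range of $H_M$ is not
contained in the range of $H_J$.
\end{enumerate}
\end{prop}
\begin{proof}
1. We show that the proof of Proposition \ref{prop:code} works with $m=0$. We
may assume $R>n\log4$. Then $\Tr(\Omega)\geq ne^{\rho/n}>4n$, and we choose
$\eta$ so small that also $\Tr(\Omega)>4(n+5\eta)$.

Return to step 3. By the triangle inequality, the event defining $g(\bu')$
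implies
\[
\|\Omega^{1/2}(\bU-\bu')\|^2\leq4N(n+5\eta).
\]
Under $\Pr_{\bz}$, the columns of $\bU$ are independent with identity
covariance, by (\ref{eq:t1}). The left side thus has mean at least
$N\Tr(\Omega)$. By Gaussian concentration of the norm, $g(\bu')$ is
exponentially small, uniformly in $\bu'$.

So $\Pi$ is a sum of independent exponentially small terms, and its mean is
exponentially small. By Lemma \ref{lem:chernoff} with $t=\sqrt{\alpha}$, the
sum $\Pi$ is exponentially small except with probability $\exp(-e^{c'N})$, for
some $c'>0$. Condition on codewords of the other messages for which $\Pi$ is
this small. Then $\varphi_{kw}(\bz,\bj)$ is a sum of $L$ independent terms in
$[0,e^{-2N\eta}]$, and its mean is exponentially small by (\ref{eq:cond}). We
apply Lemma \ref{lem:chernoff} again.

After decreasing $\gamma$ if necessary, we conclude that a key is bad with
doubly exponentially small probability. This probability replaces
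$e^{-\gamma N}$ in (\ref{eq:B}), so (P2) holds with $m=0$. Steps 5 and 6 are
unchanged.

2. There is a vector $v$ with $v^*H_J=\zero$ and $v^*H_M\neq\zero$. Then $v^*Y$
is the output of a Gaussian channel of positive capacity, which Eve cannot
affect. By continuity, $R$ is still below $C$ for some jamming power
$P_J'>P_J$. Take the code of Proposition \ref{prop:code} for $P_J'$ and
$\kappa=N$. Alice draws $k$ herself, sends the block, and only then sends $k$
over the unjammed channel, in $\lceil\sqrt{N}\rceil$ further uses at power $P$.

Bob recovers $k$ with probability tending to one. The first $N$ jamming symbols
do not depend on the later observations, and their energy is at most
$(N+\lceil\sqrt{N}\rceil)P_J\leq NP_J'$ for large $N$. Hence $P_e\to0$. Eve's
later observations are a noisy function of $k$, so the leakage is at most that
of the original code.
\end{proof}

\subsection{The difference of the two log-determinants is not enough}

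In the passive case, one may take $U=X$. In our construction, $X$ may contain
noise independent of $U$. Such noise makes it expensive for Eve to retransmit
what she hears. The following example shows that the best rate obtained with
Gaussian $U=X$ can be smaller than $C$.

\begin{prop}\label{prop:example}
Let $H_M=(100,\ 0)$, $H_E=(100,\ 1)$, $H_J=1$ and $P=P_J=1$. With the minima
taken under (\ref{eq:adm}),
\[
\max_{K_X\in\Kc}\min_{\Theta,Q}f(G_{\Theta,Q},K_X)\leq\log1.5,\qquad
\max_{K_X\in\Kc}\min_{\Theta,Q}f^+(G_{\Theta,Q},K_X)\geq\log1.52.
\]
\end{prop}
\begin{proof}
Let $X=(x_1,x_2)^T$ be Gaussian with covariance $K_X\in\Kc$, and set
$\alpha=\E|H_MX|^2$ and $\beta=\E|H_EX|^2$. Since $H_EX-H_MX=x_2$ has power at
most $1$,
\[
2\re(H_MK_XH_E^*)\geq\alpha+\beta-1,\qquad \sqrt{\alpha}\leq1+\sqrt{\beta}.
\]
Take $Q=0$ and $\Theta=-t$, with $t=(1+\beta)^{-1/2}$. Then
\[
\E|Y|^2\leq\alpha+2-t(\alpha+\beta-1)
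\leq3+\beta+2\sqrt{\beta}\bigl(1-t(1+\sqrt{\beta})\bigr)\leq3+\beta.
\]
This gives the first bound, because
\[
f(G_{\Theta,Q},K_X)=\log\frac{\E|Y|^2}{(1+t^2)(1+\beta)}
\leq\log\frac{3+\beta}{2+\beta}\leq\log1.5.
\]

For the second bound, take $K_X=\diag(0.01,0.99)$ and $u=100x_1-x_2$. Since
$u-Z=-2x_2-V_E$, we have
\[
\Var(u|Z)=4.96-2.98^2/101.99>4.87.
\]
Condition (\ref{eq:adm}) forces $|\Theta|\leq0.1$, so
$\Var(u|Y)\leq\E|x_2+J+V_M|^2\leq3.19$. The $\mu_i$ are the eigenvalues of
$\Cov(X|Z)\Cov(X|Y)^{-1}$. The largest of them is at least
$\Var(u|Z)/\Var(u|Y)>1.52$.
\end{proof}

\section{Proof of the Converse}\label{sec:conv}

We now prove the converse, under weaker requirements on the code.

\begin{theor}\label{th:conv}
Consider a sequence of codes with a uniform message $W$, such that
$\log\kappa=o(N)$ and $I(W;\bZ)=o(N)$. Suppose that the average probability of
error tends to zero uniformly over the attacks of the class considered. Then
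$R=\liminf\frac1N\log|\Wc|$ is at most the number $C$ defined in (\ref{eq:C}).
\end{theor}

There are three steps. We first bound the secrecy rate under a fixed linear
attack (subsection \ref{sec:step1}). We then show how Eve chooses this attack
without knowing the empirical covariance of the codeword (subsection
\ref{sec:step2}). Finally, we compare the result with the achievability
(subsection \ref{sec:step3}).

\subsection{Bound for a fixed linear attack}\label{sec:step1}

Under a fixed linear attack, the channel is an ordinary MIMO wiretap channel.
The following bound is known from \cite{LS,BLPS}. We include a proof of the
form that we need.

\begin{lemma}\label{lem:passive}
Let $K\succ\zero$, and let $(W,\bX)$ be independent of the noises, with
$\frac1N\E[\bX\bX^*]\preceq K$. If Eve applies the linear attack $(\Theta,Q)$
at every channel use, then
\[
I(W;\bY)-I(W;\bZ)\leq Nf^+(G_{\Theta,Q},K).
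\]
\end{lemma}
\begin{proof}
Write $G=G_{\Theta,Q}$. There is an invertible matrix $S$ such that
\[
K^{-1}+G_E=S^*S,\qquad K^{-1}+G=S^*\diag(\mu_i)S.
\]
For $\tau>0$, define $G'$ by $K^{-1}+G'=S^*\diag(\max(1,\mu_i)+\tau)S$. Then
$G'\succ G$ and $G'\succ G_E$. Let $Y'=(G')^{1/2}X+V'$, where $V'$ is Gaussian
with identity covariance.

If $H^*H\prec G'$, then $H=\Gamma(G')^{1/2}$ for a strict contraction $\Gamma$.
The channel $H$ with unit noise is therefore obtained from $\Gamma Y'$ by
adding independent noise of covariance $\id-\Gamma\Gamma^*\succ\zero$. Each of
$I(W;\bY)$ and $I(W;\bZ)$ depends on one channel only, so we may generate both
outputs from $\bY'$. Hence
\[
I(W;\bY)-I(W;\bZ)\leq I(W;\bY'|\bZ)\leq I(\bX;\bY'|\bZ).
\]

Let $F'Z$ be the conditional mean of $Y'$ given $Z$ when the input is Gaussian
with covariance $K$, and let $K'$ be its error covariance. For the actual
input, the second moment matrix of $Y'_t-F'Z_t$, averaged over $t$, is at most
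$K'$. By the Gaussian bound on entropy and the concavity of $\log\det$,
\begin{eqnarray*}
I(\bX;\bY'|\bZ)&\leq&\sum_th(Y'_t-F'Z_t)-Nh(V'|V_E)\\
&\leq&N\bigl(\log\det(\pi eK')-h(V'|V_E)\bigr).
\end{eqnarray*}
The last bracket is $I(X;Y'|Z)$ for the Gaussian input. It equals
$f(G',K)=\sum_i\log(\max(1,\mu_i)+\tau)$, and we let $\tau\to0$.
\end{proof}

\subsection{Minimization over the attack and maximization over $K_X$}
\label{sec:step2}

We can now prove Theorem \ref{th:conv}. Eve guesses an upper bound on the
empirical covariance. It is enough for her guess to be right with a probability
that stays away from zero.

\medskip
\begin{proof}
Fix $\delta>0$. The compact set $\Kc$ is covered by finitely many open sets
$\{K_X:K_X\prec K_i\}$, $1\leq i\leq s$, with $K_i\succ\zero$ and
$\Tr(K_i)\leq P+\delta$. Along a subsequence of blocklengths, one of these
matrices, say $K$, is such that the event
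\[
\Ec=\{\bX\bX^*\preceq NK\}
\]
has probability at least $1/s$.

Let $(\Theta,Q)$ attain the minimum defining $\Phi(K)$, and let $0<\beta<1$.
Consider $J_t=\beta(\Theta Z_t+V_{J,t})$. Given any input block in $\Ec$, the
energy $\|\bJ\|^2$ has mean at most $\beta^2NP_J$ and variance $O(N)$. It thus
exceeds $NP_J$ with probability $o(1)$. (If $P_J=0$, then $\bJ=\zero$.)

Let Eve follow this rule, and fall silent as soon as the next symbol would
exceed her budget. This is a causal attack. In the delayed case $\Theta=\zero$,
so it is a delayed attack. Its probability of error given $\Ec$ is at most $s$
times the unconditional one, and so tends to zero. Conditionally on $\Ec$, the
probability of error therefore also tends to zero under the linear attack
$(\beta\Theta,\beta^2Q)$ applied without interruption. Let $\bY$ be Bob's
output under the latter.

Given $\Ec$, no message has probability more than $s/|\Wc|$. Together with
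Fano's inequality, this gives
\[
\log|\Wc|-\log s\leq H(W|\Ec)
\leq I(W;\bY|\Ec)+\log\kappa+\log2+o(1)\log|\Wc|.
\]
The indicator of $\Ec$ has entropy at most $\log2$, so
\[
I(W;\bZ|\Ec)\leq s\bigl(I(W;\bZ)+\log2\bigr)=o(N).
\]
The event $\Ec$ depends only on $\bX$, so Lemma \ref{lem:passive} applies to
the conditional law. We obtain
\[
(1-o(1))\log|\Wc|\leq Nf^+(G_{\beta\Theta,\beta^2Q},K)+o(N).
\]
Letting $N\to\infty$ and then $\beta\to1$ gives $R\leq\Phi(K)$. Since
$\Tr(K)\leq P+\delta$ and $C$ is continuous in $P$, letting $\delta\to0$ gives
$R\leq C$.
\end{proof}

\subsection{The converse matches the achievability}\label{sec:step3}

Proposition \ref{prop:code} with $\kappa=N$ and Theorem \ref{th:conv} show that
$C_S=C$ for each class. This proves Theorem \ref{th:main}. Parts 1 and 2 of
Theorem \ref{th:key} are then Propositions \ref{prop:code} and
\ref{prop:nokey}. For Theorem \ref{th:delay}, it remains to simplify $C$.

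\begin{prop}
For the delayed class,
\[
C=\max_{K_X}\min_Qf(G_{\zero,Q},K_X)=\min_Q\max_{K_X}f(G_{\zero,Q},K_X).
\]
\end{prop}
\begin{proof}
Write $\psi(Q,K_X)=f(G_{\zero,Q},K_X)$ and $v=\min_Q\max_{K_X}\psi$. Since
$f\leq f^+$, Lemma \ref{lem:unique} gives
\[
0\leq\max_{K_X}\min_Q\psi\leq C\leq\min_Q\max_{K_X}f^+(G_{\zero,Q},K_X)=v.
\]
We may thus assume $v>0$. Let $Q_0$ attain $v$. By Lemma \ref{lem:unique},
$\psi(Q_0,\cdot)$ has a unique maximizer $K_0$.

For a fixed $K\succeq\zero$, the function $\log\det(S+K)-\log\det S$ is convex
in $S\succ\zero$ \cite{DC}. Hence $\psi$ is convex in $Q$. Given any admissible
$Q$ and $0<t<1$, let $Q_t=(1-t)Q_0+tQ$, and let $K_t$ maximize
$\psi(Q_t,\cdot)$. Then
\[
v\leq\psi(Q_t,K_t)\leq(1-t)v+t\,\psi(Q,K_t),
\]
so $\psi(Q,K_t)\geq v$. As $t\to0$, every limit point of $K_t$ maximizes
$\psi(Q_0,\cdot)$, and therefore equals $K_0$. Thus $\psi(Q,K_0)\geq v$ for all
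$Q$, that is, $\max_{K_X}\min_Q\psi\geq v$.
\end{proof}

Part 3 of Theorem \ref{th:key} follows from the classical symmetrization attack
(see \cite{CN}). Let $W$ be uniform. Eve draws an independent uniform message
$W'$ and key $k'$, runs Alice's encoder to get $\bX'$, and sends $B\bX'$. This
attack belongs to all three classes, and $\bY=H_M(\bX+\bX')+\bV_M$. With
probability at least $1/(2\kappa)$, we have $k'=k$ and $W'\neq W$. On this
event, exchanging $W$ and $W'$ does not change the law of $(W,W',k,\bY)$, so
Bob is wrong with probability at least $1/2$. Hence $P_e\geq1/(4\kappa)$.

As an illustration, take one antenna everywhere, with $H_J=1$,
$\alpha=|H_M|^2P>0$ and $\beta=|H_E|^2P$. Full power is optimal, since raising
$K_X$ does not decrease $f^+$ and shrinks the set (\ref{eq:adm}). Eve can
cancel an amplitude $t\leq\sqrt{P_J\beta/(1+\beta)}$ of the signal, and the
rest of her power acts as noise. Minimizing over $t$, we find that
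(\ref{eq:main}) is the positive part of
\[
\log\Bigl(1+\frac{(\sqrt{\alpha}-t)^2}{1+P_J-t^2}\Bigr)-\log(1+\beta),\qquad
t=\min\Bigl\{\sqrt{\frac{P_J\beta}{1+\beta}},\ \sqrt{\alpha},\
\frac{1+P_J}{\sqrt{\alpha}}\Bigr\}.
\]
Against delayed attacks, the same expression holds with $t=0$.

\section{Conclusion}

We computed the secrecy capacity of the MIMO wiretap channel when the
eavesdropper jams with bounded power and the legitimate users share a key of
vanishing rate. Seeing the whole block in advance does not let Eve reduce the
capacity more than a memoryless linear attack does. With a delay of one symbol,
she can do no better than to send Gaussian noise. The key can be dropped in the
two cases of Theorem \ref{th:key}, but not always. We have not determined the
capacity without a key for all channels.

\section*{Appendix}

The first lemma is a standard soft covering bound. See \cite{Hayashi} for the
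mean, and \cite{GCP,YSP} for the concentration.

\begin{lemma}\label{lem:cover}
Let $\bZ$ have conditional density $p(\cdot|\bU)$ given $\bU$, and marginal
density $q$. Let $\bU_1,\ldots,\bU_L$ be independent copies of $\bU$, and let
$\alpha,t>0$. With probability at least $1-e^{-Lt^2/2}$,
\[
\Bigl\|\frac1L\sum_lp(\cdot|\bU_l)-q\Bigr\|_1
\leq2\Pr\bigl(p(\bZ|\bU)>\alpha q(\bZ)\bigr)+\sqrt{\alpha/L}+t.
\]
\end{lemma}
\begin{proof}
Split $p$ into $p\,{\bf 1}\{p>\alpha q\}$ and $p\,{\bf 1}\{p\leq\alpha q\}$.
The first part contributes at most the first term to the mean of the left side.
At each $\bz$, the empirical average of the second part has variance at most
$\alpha q(\bz)^2/L$, so it contributes at most $\sqrt{\alpha/L}$. Changing one
$\bU_l$ changes the left side by at most $2/L$, and McDiarmid's inequality
concludes the proof.
\end{proof}

\begin{lemma}\label{lem:chernoff}
If $S$ is a finite sum of independent random variables with values in
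$[0,\alpha]$, then $\Pr(S\geq2\E S+t)\leq e^{-t/\alpha}$ for all $t>0$.
\end{lemma}
\begin{proof}
Since $e^x\leq1+2x$ on $[0,1]$, we have $\E e^{S/\alpha}\leq e^{2\E S/\alpha}$.
Now apply Markov's inequality.
\end{proof}

The last lemma concerns the passive channel. Its first statement follows from
\cite{LS,BLPS}, and uniqueness is studied in \cite{MKJOT}. We prove both by the
enhancement argument of \cite{LS}, with no assumption on the ranks.

\begin{lemma}\label{lem:unique}
For every $G\succeq\zero$, the functions $f(G,\cdot)$ and $f^+(G,\cdot)$ have
the same maximum on $\Kc$. If it is positive, then $f(G,\cdot)$ has a unique
maximizer.
\end{lemma}
\begin{proof}
The gradient of $\log\det(\id+GK)$ in $K$ is
$S(G,K)=(\id+GK)^{-1}G\succeq\zero$. It equals $(G^{-1}+K)^{-1}$ when
$G\succ\zero$. Let $K_0$ maximize $f(G,\cdot)$. The first order conditions give
$\lambda\geq0$ and $\Psi\succeq\zero$ with
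\[
S(G,K_0)-S(G_E,K_0)+\Psi=\lambda\id,\qquad \Psi K_0=\zero,\qquad
\lambda(P-\Tr(K_0))=0.
\]
Set $G'=G+\Psi$. Since $\Psi K_0=K_0\Psi=\zero$, we have $f(G',K_0)=f(G,K_0)$
and
\[
S(G',K_0)=S(G,K_0)+\Psi=S(G_E,K_0)+\lambda\id.
\]

If $\lambda=0$, the identity
\[
(\id+G'K_0)\bigl(S(G',K_0)-S(G_E,K_0)\bigr)(\id+K_0G_E)=G'-G_E
\]
shows that $G\preceq G'=G_E$. Both maxima are then zero.

If $\lambda>0$, then $G'$ is invertible, and
$S(G',K_0)\succ S(G_E+\tau\id,K_0)$ for small $\tau>0$. Inverting gives
$G'\succ G_E+\tau\id$. For every $K\succeq\zero$, the matrices $S_1=S(G',K)$
and $S_2=S(G_E,K)$ thus satisfy $S_1\succ S_2\succeq\zero$. The second
derivative of $f(G',\cdot)$ in a Hermitian direction $\Delta\neq\zero$ is
\[
-\Tr\bigl((S_1-S_2)\Delta(S_1+S_2)\Delta\bigr)<0.
\]
So $f(G',\cdot)$ is strictly concave, with gradient $\lambda\id$ at $K_0$.
Replacing $G$ by $G'$ does not decrease the ordered eigenvalues $\mu_i$, and
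makes all of them at least $1$. For $K\in\Kc$ with $K\neq K_0$, we conclude
that
\[
f(G,K)\leq f^+(G,K)\leq f(G',K)<f(G',K_0)+\lambda\Tr(K-K_0)\leq f(G,K_0).
\]
Likewise $f^+(G,K_0)\leq f(G',K_0)=f(G,K_0)$. Both statements follow.
\end{proof}

\end{document}
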